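# On the Equivalence of the Gromov-Hausdorff and $L^\infty$ Gromov-Wasserstein Distances under a Lower Ricci Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mémoli relaxed the Gromov-Hausdorff distance by replacing correspondences with couplings of measures, and observed that the $L^\infty$ member $\mathbf D_\infty$ of the resulting family dominates $d_{GH}$. We prove a reverse inequality for closed connected Riemannian $n$-manifolds with $\mathrm{Ric}\ge-(n-1)$ and diameter at most $D$, weighted by normalized volume:
$$\mathbf D_\infty(M,N)\le C(n,D)\,\frac{d_{GH}(M,N)}{\max(\operatorname{vol}M,\operatorname{vol}N)}.$$
No lower bound on the volume is assumed, and the dependence on both $d_{GH}$ and the volume is optimal. When the volume is also bounded below, the two distances are therefore bi-Lipschitz equivalent on this class.

## 1. Introduction

Shapes that appear in different poses can be compared by regarding them as metric spaces and using the Gromov-Hausdorff distance $d_{GH}$ [MS05]. This leads to a combinatorial search over correspondences. In [Mem07], Mémoli gave each shape a probability measure and searched over couplings instead. The resulting distances $\mathbf D_p$, now called Gromov-Wasserstein distances, lead to continuous optimization problems and have easily computed lower bounds.

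The relaxation has a price. A coupling must match mass exactly, so two nearly isometric shapes may be declared far apart. Remark 9 of [Mem07] raises the question of how $d_{GH}$ and the $\mathbf D_p$ are related, and records that $d_{GH}\le\mathbf D_\infty$. For arbitrary weights there is no converse. A Riemannian shape, however, has a canonical weight, its volume.

We show that for closed manifolds of the same dimension, with Ricci curvature bounded below and bounded diameter, the price is at most a constant divided by the volume. Every matching that preserves distances up to $\varepsilon$ can be corrected so that it preserves normalized volume *exactly*, and the correction moves *every* point by $O(\varepsilon/\mathrm{vol})$.

The closest earlier result is the volume convergence theorem of Colding [Col97] and Cheeger and Colding [CC97]. It says that, without collapse, Gromov-Hausdorff convergence implies weak convergence of the volume measures. Bruè, Mondino and Semola [BMS22] bounded the volume deficit of almost Euclidean balls linearly in the error of a splitting map. Answering a question of [KLP21], they also showed that in noncollapsed spaces without boundary the mean relative deficit of $r$-balls is $o(r)$. For noncollapsed Alexandrov spaces, the preprint [Alx26] constructs bi-Lipschitz homeomorphisms with linear displacement, and such maps preserve volume up to a bounded factor. These statements do not give a linear bound for a transport distance between volume measures.

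Several ideas in the proof are borrowed. Comparing volumes through the geodesic flow, or through an embedding by distance functions, comes from the theory of fillings [Gro83, BI10]. The estimate in §5.3 is modelled on Allard's tilt-excess inequality [All72]. The use of harmonic charts in §4 follows [BMS22], and §6 uses dimension reduction as in [CC97].

Section §2 states the results and the facts we quote, and §3 contains two preliminary lemmas. In §4 we estimate how long geodesics minimize. Noncollapsed balls are matched in §5, and the collapsed part of a shape is controlled in §6. The main theorem is proved in §7. Section §8 treats finite $p$ and optimality, and §9 concludes.

## 2. Comparing Riemannian Shapes

All manifolds are closed and connected, have dimension $n\ge2$, and satisfy $\mathrm{Ric}\ge-(n-1)$. We write $V(x,r)=\operatorname{vol}B_r(x)$, $\operatorname{av}_B$ for the average over $B$, and $\mu_M$ for normalized volume.

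**Definition 1** [Mem07, Mem11] For $1\le p\le\infty$,
$$\mathbf D_p(M,N)=\tfrac12\inf_\pi\big\|d_M(x,x')-d_N(y,y')\big\|_{L^p(\pi\otimes\pi)},$$
where $\pi$ ranges over couplings of $\mu_M$ and $\mu_N$.

A *metric coupling* is a metric $d$ on $M\sqcup N$ extending $d_M$ and $d_N$. The distance $d_{GH}(M,N)$ is the infimum of the Hausdorff distance between $M$ and $N$ over metric couplings. Sturm's distance [Stu06] is $\mathbf S_p=\inf_{d,\pi}\|d\|_{L^p(\pi)}$. One has $\mathbf D_p\le\mathbf S_p$ and $d_{GH}\le\mathbf D_\infty$.

**Theorem 1** *Let $M,N$ be as above, with diameters at most $D$, and put $\mathsf V=\max(\operatorname{vol}M,\operatorname{vol}N)$. Let $d$ be a metric coupling in which their Hausdorff distance is less than $\varepsilon$. Then some coupling $\pi$ of $\mu_M$ and $\mu_N$ satisfies*
$$d(x,y)\le C\varepsilon/\mathsf V\quad\text{for all }(x,y)\in\operatorname{supp}\pi,$$
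*where $C=C(n,D)$. Consequently*
$$d_{GH}(M,N)\le\mathbf D_\infty(M,N)\le C\,d_{GH}(M,N)/\mathsf V.$$

**Corollary 1** *For such $M,N$ and all $1\le p\le\infty$, with constants depending only on $n$ and $D$,*
$$c\,d_{GH}^{\,1+4n/p}\le\mathbf D_p\le\mathbf S_p\le C\,d_{GH}/\mathsf V.$$

Proposition 4 in §8 shows that the upper bound in Theorem 1 is attained up to a constant.

### 2.1. Facts from comparison geometry

**(F1)** We use Bishop-Gromov comparison, including its pointwise form in polar coordinates, and the weak inequality $\Delta d_p\le(n-1)\coth d_p$ for $d_p=d(p,\cdot)$. On balls of bounded radius, the following hold with uniform constants [Che01, SC02]:

- doubling and the $L^2$ maximal inequality;
- the $L^1$ and $L^2$ Poincaré inequalities, hence the relative isoperimetric inequality;
- a Sobolev inequality with an exponent $\gamma>2$, and the mean value inequality;
- the segment inequality: for $f\ge0$, the mean over pairs of points of $B_r(x)$ of the integral of $f$ along a shortest path joining them is at most $Cr\operatorname{av}_{B_{2r}(x)}f$.

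For $t\le1$, the heat semigroup satisfies $|\nabla P_tf|\le e^{(n-1)t}\sup|\nabla f|$, and its kernel is at most $CV(x,\sqrt t)^{-1}e^{-d(x,z)^2/5t}$.

**(F2)** [CC96, CC97] A pointed limit of manifolds is *collapsed* if the volumes of the unit balls about the base points tend to zero. It then has Hausdorff dimension at most $n-1$. Otherwise volumes of balls converge to their $\mathcal H^n$ measure, and any tangent cone that splits off $\mathbb R^{n-1}$ is $\mathbb R^n$. In that case all tangent cones are $\mathbb R^n$ outside a set of dimension at most $n-2$. If the lower Ricci bounds tend to zero, every line in the limit splits off.

**(F3)** [CC96, CN15] For a harmonic map $u:B_r(x)\to\mathbb R^k$, let $G_u=(\nabla u_i\cdot\nabla u_j)$ and
$$E(u,B_r(x))=\operatorname{av}_{B_r(x)}\big(|G_u-I|^2+r^2|\operatorname{Hess}u|^2\big).$$
Call $u$ a *$\delta$-splitting* if $\|du\|\le2$ and $E\le\delta$. Consider a convergent pointed sequence whose lower Ricci bounds tend to zero. If the limit is $\mathbb R^k\times Y$, then balls of any fixed radius carry $\delta_i$-splittings with $\delta_i\to0$. Conversely, suppose $u_i$ is a $\delta_i$-splitting on every ball about the base point with radius in $[1,1/\delta_i]$, where $\delta_i\to0$. Then the limit is $\mathbb R^k\times Y$, and $u_i$ subconverges, up to translation, to the projection.

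**(F4)** Let $\beta(x,r)$ be the minimum of $1$ and the infimum of $E(u,B_r(x))$ over maps into $\mathbb R^n$ that are harmonic near $\bar B_r(x)$. If $V(y,1)\ge v$ and $r\le1$, then
$$\operatorname{vol}\{x\in B_4(y):\beta(x,r)\ge\delta\}\le C(n,v,\delta)\,r^2.$$
This is the estimate for the $(n-2)$-nd quantitative stratum [CJN21, Theorem 1.7]. Outside that stratum, some larger ball is close to a cone splitting off $\mathbb R^{n-1}$. By (F2) and almost volume rigidity, all much smaller concentric balls are almost Euclidean, and (F3) applies.

## 3. Two Preliminary Lemmas

Let $H$ be a Hilbert space and $\rho\le1/100$. Let $\Psi$ be a smooth $H$-valued map with $|d\Psi|\le L$ on $B_{100\rho}(x)$, where $L\ge1$. Call $x$ *$(L,\delta,\rho)$-good* if
$$|d\Psi_x\xi|\ge|\xi|/L\ \text{ for all }\xi,\qquad \rho\operatorname{av}_{B_s(x)}|\operatorname{Hess}\Psi|\le\delta\ \text{ for all }s\le100\rho.$$
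Let $\Pi_x$ be the orthogonal projection onto the image of $d\Psi_x$.

**Lemma 1** *Given $L$ and $0<\eta\le1/(20L)$, there is $\delta=\delta(n,L,\eta)>0$ such that the following hold for good $x$ and all $z\in B_{5\rho}(x)$.*

*(a) $|\Pi_x^\perp(\Psi z-\Psi x)|\le\eta\,d(x,z)$.*

*(b) If $z$ is also good, then $\|\Pi_x-\Pi_z\|\le\eta\,d(x,z)/\rho$.*

*(c) If $P$ is an orthogonal projection of rank $n$ with $\|P-\Pi_x\|\le1/10$, then $|P(\Psi z-\Psi x)|\ge d(x,z)/(4L)$. Moreover, for $s\le4\rho$, the set $P\Psi(B_s(x))$ contains the ball of radius $s/(4L)$ about $P\Psi x$ in $PH$.*

*Proof.* Put $Q=d\Psi\,d\Psi^*$, so that $|\nabla Q|\le2L|\operatorname{Hess}\Psi|$. The segment inequality and a sum over dyadic radii give
$$\operatorname{av}_{B_s(x)}|Q-Q(x)|\le CL\delta s/\rho\qquad(s\le20\rho).$$
Let $s=d(x,z)$. If $z$ is good, comparing averages on $B_s(z)\subset B_{2s}(x)$ gives $|Q(z)-Q(x)|\le CL\delta s/\rho$. The nonzero eigenvalues of both operators are at least $L^{-2}$, so (b) follows.

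For general $z$, fix a small $\theta>0$. The segment inequality provides a geodesic from $B_{\theta s}(x)$ to $B_{\theta s}(z)$ along which
$$\int\big(|Q-Q(x)|/s+|\operatorname{Hess}\Psi|\big)\le\delta':=C\theta^{-2n}L\delta.$$
At some point of it, $|Q-Q(x)|\le2\delta'$. There the velocity $W$ of its image under $\Psi$ satisfies $|W|^2\ge L^{-2}-2\delta'$ and $|\Pi_x^\perp W|^2\le2\delta'$. The velocity varies by at most $\delta'$, so
$$\Psi z-\Psi x=sW+O\big((L\theta+\delta')s\big).$$
Choosing $\theta$ and then $\delta$ small gives (a) and $|\Psi z-\Psi x|\ge s/(2L)$. These imply the inequality in (c).

By that inequality, $P\Psi|_{B_s(x)}$ is proper over the stated ball. The center of this ball is a regular value with exactly one preimage. The degree modulo two is therefore one, and the ball is covered. ∎

The next lemma is a form of the boxing inequality [MZ77].

**Lemma 2** *Let $\varphi\ge0$ be Lipschitz and $e\ge0$. Suppose that $\int_{B_r(y)}e\le KV(y,r)/r$ for all $y\in\operatorname{supp}\varphi$ and $r\le1$. Then*
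$$\int\varphi e\le C(n)K\int(|\nabla\varphi|+\varphi).$$

*Proof.* Let $U=\{\varphi>t\}$ with $t>0$. For $y\in U$, take the least $r\le1/5$ at which $U$ fills exactly half of $B_r(y)$, or $r=1/5$ if there is none. The relative isoperimetric inequality gives
$$V(y,r)/r\le C\big(\operatorname{Per}(U;B_r(y))+\operatorname{vol}(U\cap B_r(y))\big).$$
By Vitali's covering lemma, $\int_Ue\le CK(\operatorname{Per}U+\operatorname{vol}U)$. Integrate in $t$ and use the coarea formula. ∎

We also use the following elementary fact. If $c$ is a $K$-Lipschitz map into a manifold, defined on a compact set $S\subset[t_0,t_1]$ containing both endpoints, then
$$d(c(t_0),c(t_1))\le\int_S|c'|+K\,\big|[t_0,t_1]\setminus S\big|.\tag{1}$$
To see this, extend $d(c(t_0),c(\cdot))$ linearly across the gaps of $S$.

## 4. How Long Geodesics Minimize

For a unit vector $\xi$, let $\ell(\xi)$ be the largest $s\le1$ such that the geodesic $\gamma_\xi$ minimizes on $[-s,s]$. This function is $1$-Lipschitz along geodesics. Let $\kappa(x)$ be the average of $1/\ell$ over the unit sphere at $x$.

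**Proposition 1** *If $V(y,1)\ge v$, then $\int_{B_R(y)}\kappa\le C(n,v)R^{n-1}$ for all $R\le1$.*

*Proof.* By scaling and Bishop-Gromov, it suffices to take $R=1$. Let $b_r(x)$ be the fraction of directions at $x$ whose cut distance is less than $r$. We show that
$$\int_{B_2(y)}b_r\le Cr^{12/11}.\tag{2}$$
The geodesic flow preserves Liouville measure. So (2) implies that the vectors over $B_1(y)$ with $\ell<s$ have measure at most $Cs^{12/11}$, which proves the proposition.

*Step 1: decay of $\beta$.* Suppose $E=E(u,B_r(x))\le\delta\le1$. The mean value inequality gives $|du|\le C$ on $B_{r/2}(x)$, so $|\nabla G_u|\le C|\operatorname{Hess}u|$ there. By the Sobolev inequality, $\operatorname{av}_{B_{r/4}(x)}|G_u-I|^\gamma\le CE^{\gamma/2}$.

Let $z\in B_{r/8}(x)$ and $s=\theta r$ with $\theta\le1/8$. Let $\bar G$ be the mean of $G_u$ on $B_s(z)$. If $|\bar G-I|\le1/2$, test $\beta(z,s)$ with $\bar G^{-1/2}u$ and use the Poincaré inequality. Otherwise use $\beta\le1$. In both cases
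$$\beta(z,s)\le C\operatorname{av}_{B_s(z)}\big(s^2|\operatorname{Hess}u|^2+|G_u-I|^\gamma\big).$$
Average over $z$ and choose $\delta$ with $\delta^{\gamma/2-1}=\theta^2$. For every $x$ we obtain
$$\operatorname{av}_{B_{r/8}(x)}\beta(\cdot,\theta r)\le C\theta^2\beta(x,r)+\mathbf 1_{\{\beta(x,r)\ge\delta\}},$$
with $C$ independent of $\theta$. By (F4), the integrals $I_k=\int_{B_{3+\theta^k}(y)}\beta(\cdot,\theta^k)$ satisfy $I_{k+1}\le C\theta^2I_k+C_\theta\theta^{2k}$. Fix $\theta$ with $C\theta^2\le\theta^{3/2}/2$. Iterating, and restricting maps to intermediate radii, gives
$$\int_{B_3(y)}\beta(\cdot,r)\le Cr^{3/2}.\tag{3}$$

*Step 2: cancellation in a chart.* We claim that, for $x\in B_3(y)$, $\rho\le1$ and $r\le c\rho$,
$$\operatorname{av}_{B_{c\rho}(x)}b_r\le C\big(\beta(x,\rho)+(r/\rho)^2\beta(x,\rho)^{1/2}+r^2\big).\tag{4}$$
Fix a smooth nonincreasing function $k$ that is constant near $0$, positive on $[0,2)$ and zero beyond, with $\int_{\mathbb R^n}k(|z|)\,dz=1$. Put $\Theta(x')=r^{-n}\int k(d(x',\cdot)/r)$. Comparison in polar coordinates gives
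$$c\,b_r\le1-\Theta+Cr^2.\tag{5}$$

Take a harmonic $u$ with $E=E(u,B_\rho(x))$. We may assume that $E$ is small. Put $\rho'=\rho/1000$. Let $S$ consist of the points of $\bar B_{\rho'}(x)$ that are good for $u$ at scale $\rho'$ and satisfy $|G_u-I|\le1/2$. By the maximal inequality, $\operatorname{vol}(B_{\rho'}(x)\setminus S)\le CE\rho^n$.

By Lemma 1, $u|_S$ has a $C$-Lipschitz inverse $\iota$. Apply Lemma 1(c) at a point of $S$ close to $x$. It shows that $u(B_{\rho'}(x))$ contains a ball $U$ of radius comparable to $\rho$ whose concentric quarter contains $u(B_{c\rho}(x))$.

On $U_0=U\cap u(S)$ put $h=G_u^{-1}\circ\iota-I$ and $J=\det(I+h)^{1/2}$. Set $h=0$ and $J=0$ elsewhere. The bounded function $e=|h|^2+\mathbf 1_{U\setminus U_0}$ satisfies $\int_Ue\le CE\rho^n$. If $a$ and $a+rz$ lie in $U_0$ and $\hat z=z/|z|$, then (1) gives
$$d(\iota(a),\iota(a+rz))\le r|z|\Big(1+\int_0^1\big(\tfrac12h(\hat z,\hat z)+Ce\big)(a+trz)\,dt\Big).$$

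Let $\varphi$ be a cutoff equal to $1$ on $\frac14U$, supported in $\frac12U$, with $|D^2\varphi|\le C\rho^{-2}$. Bound $\Theta\circ\iota$ from below by integrating over $\iota(U_0)$ only, and expand $k$ and $J$ to first order. This yields
$$\int_{U_0}\varphi J\,(\Theta\circ\iota-1)\ge\frac12\iint\varphi(a)\Big[k(|z|)\operatorname{tr}h_{a+rz}+k'(|z|)|z|\int_0^1h_{a+trz}(\hat z,\hat z)\,dt\Big]dz\,da-C\int_Ue.$$
Pairs with an endpoint outside $U_0$ are absorbed in the last term, since $e=1$ there.

Translate $a$ so that the shifts fall on $\varphi$. The kernels are even in $z$, so removing the shifts costs at most $C(r/\rho)^2\int|h|\le C(r/\rho)^2E^{1/2}\rho^n$. What remains of the double integral is
$$\frac12\Big(\int\varphi\operatorname{tr}h\Big)\int_{\mathbb R^n}\Big(k(|z|)+\frac{|z|}{n}k'(|z|)\Big)dz=0.$$
Using (5) on $S$ and $b_r\le1$ off $S$, we obtain (4).

*Step 3.* For small $r$, integrate (4) over $x\in B_3(y)$ with $\rho=r^{8/11}$. By (3) and the Cauchy-Schwarz inequality, the result is at most $C(\rho^{3/2}+r^2\rho^{-5/4}+r^2)\le Cr^{12/11}$. This is (2). ∎

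## 5. Matching Noncollapsed Balls

**Proposition 2** *Given $v>0$, there are $\varepsilon_0,C>0$, depending only on $n$ and $v$, with the following property. Suppose $M$ and $N$ have Hausdorff distance less than $\varepsilon\le\varepsilon_0$ in a metric coupling, and $y_0\in N$ satisfies $V(y_0,1)\ge v$. Then there are a compact set $\Omega\subset N$ and an injective Lipschitz map $F:\Omega\to M$, with $d(y,Fy)\le C\varepsilon$, whose Jacobian satisfies*
$$\int_\Omega\varphi J_F\ge\int_N\varphi-C\varepsilon\int_N(|\nabla\varphi|+\varphi)$$
*for every Lipschitz $\varphi\ge0$ supported in $B_1(y_0)$.*

Choose $x_0\in M$ within $\varepsilon$ of $y_0$. By (F2) and compactness, $V(x_0,1)\ge c$ if $\varepsilon_0$ is small. Call a function $e\ge0$ on $M$ or $N$ *negligible* if
$$\int_{B_r(z)}e\le C\varepsilon r^{n-1}\qquad\text{for }\varepsilon\le r\le1\text{ and }d(z,y_0)\le R_0.$$
A set is negligible if its indicator is. We start with $R_0=100$. Each of the few deductions below lowers $R_0$ by at most $10$, and only $R_0=2$ is needed at the end. All these balls have volume comparable to $r^n$.

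### 5.1. Smoothed distance functions

Choose a random landmark $p$ by picking one of $B_1(x_0)$ and $B_1(y_0)$ with equal probability, and then a uniform point in it. Write $\langle\cdot\rangle$ for the expectation and $H$ for the associated $L^2$ space. Measurably assign points $p_M\in M$ and $p_N\in N$ at distance at most $\varepsilon$, one of which is $p$. Put
$$f_p=P_{\varepsilon^2}d_{p_M}\ \text{ on }M,\qquad f'_p=P_{\varepsilon^2}d_{p_N}\ \text{ on }N.$$
These define smooth maps $\Phi:M\to H$ and $\Phi':N\to H$. By (F1), all gradients are at most $2$, smoothing changes each function by at most $C\varepsilon$, and
$$|f_p(x)-f'_p(y)|\le d(x,y)+C\varepsilon.\tag{6}$$

We claim that
$$e_M=\big\langle|\nabla f_p-\nabla d_{p_M}|^2+\varepsilon|\Delta f_p|+\varepsilon^2|\operatorname{Hess}f_p|^2\big\rangle$$
is negligible, as is its analogue $e_N$.

Test the nonnegative measure $(n-1)\coth d_{p_M}-\Delta d_{p_M}$ against a cutoff. This gives $|\Delta d_{p_M}|(B_r)\le Cr^{n-1}e^{Cr}$ on every ball. In the region considered, the heat kernel bound then gives $|\Delta f_p|\le C/\varepsilon$ and $\int_{B_{2r}}|\Delta f_p|\le Cr^{n-1}$ for $\varepsilon\le r\le1$. Bochner's formula, multiplied by the square of a cutoff, yields
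$$\int_{B_r}|\operatorname{Hess}f_p|^2\le C\int_{B_{2r}}\big(|\Delta f_p|^2+r^{-2}\big)\le Cr^{n-1}/\varepsilon.$$
Finally, integration by parts and $|f_p-d_{p_M}|\le C\varepsilon$ give $\int_{B_r}|\nabla(f_p-d_{p_M})|^2\le C\varepsilon r^{n-1}$. This proves the claim.

For $x$ in the region and $p$ uniform in $B_1(x_0)$, volume comparison shows that the law of $\nabla d_p(x)$ has bounded density on the unit sphere. Hence $\langle|q(\nabla d_{p_M},\nabla d_{p_M})|\rangle\ge2c_1|q|$ for every symmetric bilinear form $q$ at $x$, with $c_1=c_1(n,v)>0$. Almost everywhere that $e_M$ is small, it follows that
$$\langle|q(\nabla f_p,\nabla f_p)|\rangle\ge c_1|q|\quad\text{for all }q.\tag{7}$$
The same holds on $N$.

Put $L=\max(2,c_1^{-1/2})$ and $\rho=\Lambda\varepsilon$. We choose $\Lambda$ large, then $\eta$ small, then $\delta$ as in Lemma 1, and finally $\varepsilon_0$. Call a point of $M$ *good* if it satisfies (7) and is $(L,\delta,\rho)$-good for $\Phi$, and likewise on $N$. Note that (7) implies the required lower bound on $d\Phi$. The good sets are closed. Their complements, the *bad* sets, are negligible by Chebyshev's inequality and the maximal inequality.

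### 5.2. The matching

In this subsection $C$ is independent of $\Lambda$ and $\eta$, except in statements of negligibility.

Let $x\in M$ and $y\in N$ be good, with $d(x,y)\le\rho$. Given a unit vector $W\in\Pi_xH$, Lemma 1 provides $z\in B_\rho(x)$ with $|\Phi z-\Phi x-\rho W/(8L)|\le\eta\rho$. Replace $x$ and $z$ by points of $N$ within $\varepsilon$, and apply (6) and Lemma 1(a) at $y$. This gives $|\Pi_y^\perp W|\le C(\eta+1/\Lambda)$. Since both projections have rank $n$, we may arrange that
$$\|\Pi_x-\Pi_y\|\le1/10.\tag{8}$$

Call such $x$ and $y$ *partners* if
$$\Pi_x(\Phi x-\Phi'y)=0.\tag{9}$$
If $z\in M$ is within $\varepsilon$ of $y$, then (9) and (6) give $|\Pi_x(\Phi z-\Phi x)|\le C\varepsilon$. By Lemma 1(c), partners therefore satisfy $d(x,y)\le C\varepsilon$.

For two pairs of partners, $d(x_1,x_2)$ and $d(y_1,y_2)$ are comparable. This is clear if either exceeds $\rho/2$. Otherwise, by Lemma 1(b),
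$$\big|\Pi_{x_1}(\Phi x_1-\Phi x_2)-\Pi_{x_1}(\Phi'y_1-\Phi'y_2)\big|=\big|(\Pi_{x_2}-\Pi_{x_1})(\Phi x_2-\Phi'y_2)\big|\le C\eta\,d(x_1,x_2),$$
and we apply Lemma 1(c) at $x_1$ and $y_1$, using (8). Thus partnership defines a bi-Lipschitz map $F:y\mapsto x$ on a compact set $\Omega\subset N$.

We show that $N\setminus\Omega$ is negligible. Let $B$ be a ball of radius $\rho/(100L)$ in $M\sqcup N$. It suffices to bound $\operatorname{vol}(B\cap N\setminus\Omega)$ by $C$ times the volume of the bad points within distance $\rho$ of $B$. This is immediate unless $B$ contains good points $x_*\in M$ and $y_*\in N$.

In that case put $P=\Pi_{x_*}$, $u=P\Phi$ and $u'=P\Phi'$. These maps are bi-Lipschitz on the good points of $B_{\rho/4}(x_*)$ and $B_{\rho/4}(y_*)$ respectively. On the images of those points define
$$X(ux)=\Phi x-\Phi x_*,\qquad X'(u'y)=\Phi'y-\Phi x_*,\qquad T(ux)=P\Pi_x-P.$$
The maps $X,X'$ are $C$-Lipschitz and bounded by $C\rho$. In Hilbert-Schmidt norm, $T$ is $C\eta/\rho$-Lipschitz and bounded by $C\eta$. Extend all three to $PH$ with the same bounds, by Kirszbraun's theorem followed by projection onto a ball.

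Since $P$ is injective on $\Pi_xH$, equation (9) for $a=ux$ and $b=u'y$ reads
$$a-b+T(a)\big(X(a)-X'(b)\big)=0.$$
The last term is $C\eta$-Lipschitz and bounded by $C\eta\rho$. By the contraction principle, the equation defines a bi-Lipschitz bijection $b\mapsto a(b)$ of $PH$ that moves points by at most $C\eta\rho$.

If $y\in B\cap N$ is good, then $a(u'y)$ is within $\rho/(16L)$ of $ux_*$. By Lemma 1(c) it equals $ux$ for some $x\in B_{\rho/4}(x_*)$. Either $x$ is a partner of $y$, or $x$ is bad. So the good points of $B\cap N\setminus\Omega$ are mapped in a bi-Lipschitz way into a Lipschitz image of the nearby bad set. This gives the required volume bound.

### 5.3. The quadratic error

Let $h=F^*g_N^{}{}^{\!\!}$ be replaced throughout by the metric defect
$$h=F^*g_M-g_N,$$
a bounded tensor defined almost everywhere on $\Omega$. We show that $|h|^2\mathbf 1_\Omega$ is negligible.

On $F(\Omega)$ put $\psi_p=f'_p\circ F^{-1}-f_p$ and $e=e_M+e_N\circ F^{-1}$. The functions $\psi_p$ are $C$-Lipschitz and bounded by $C\varepsilon$, and $e$ is negligible. Equation (9) says that $\langle\psi_p\,df_p\rangle=0$. Differentiating almost everywhere gives
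$$A:=\langle d\psi_p\otimes df_p\rangle=-\langle\psi_p\operatorname{Hess}f_p\rangle,\qquad\text{so}\qquad|A|^2+|\operatorname{tr}A|\le Ce.\tag{10}$$

Transport the inner product on covectors from $N$ to $F(\Omega)$, and write it as $g_M^{-1}+q$. It is uniformly comparable to $g_M^{-1}$. We have
$$(g_M^{-1}+q)(df_p+d\psi_p,\,df_p+d\psi_p)=|\nabla f'_p|^2\circ F^{-1}.$$
Distance functions have unit gradient, so $|\nabla f_p|^2-1$ and $|\nabla f_p'|^2\circ F^{-1}-1$ have mean square at most $Ce$. Therefore (7) gives
$$|q|^2\le C\big(\langle|d\psi_p|^2\rangle+e\big).\tag{11}$$

Extend $\psi_p\circ F$ to a $C$-Lipschitz function $\tilde\psi_p$ on $N$ bounded by $C\varepsilon$, using McShane's formula and truncation. For a cutoff $\chi$ at scale $r$, integration by parts gives
$$\Big|\int_N\chi\,\langle\nabla f'_p\cdot\nabla\tilde\psi_p\rangle\Big|\le C\varepsilon r^{n-1}.$$
The integrand is bounded, so $N\setminus\Omega$ contributes at most $C\varepsilon r^{n-1}$. On $\Omega$, transporting by $F$ and using (10) and (11),
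$$\langle\nabla f'_p\cdot\nabla\tilde\psi_p\rangle\ge c\langle|d\psi_p|^2\rangle-|\operatorname{tr}A|-|q||A|\ge\tfrac c2\langle|d\psi_p|^2\rangle-Ce.$$
Hence $\langle|d\psi_p|^2\rangle$ is negligible. By (11), so are $|q|^2$ and $|h|^2\mathbf 1_\Omega$.

### 5.4. The linear error

On the unit tangent bundle of $N$ define, with $C$ large,
$$\omega(\xi)=\mathbf 1_\Omega\,(|dF\xi|-1)+C\,\mathbf 1_{N\setminus\Omega}+C\varepsilon/\ell(\xi).$$
We claim that along almost every geodesic $\gamma$,
$$\int_I\omega(\gamma')\,dt\ge-C\varepsilon\quad\text{for every bounded interval }I.\tag{12}$$
If $\gamma$ minimizes on $I$, apply (1) to $F\circ\gamma$ between its first and last times in $\Omega$. Since $F$ changes distances by at most $C\varepsilon$, the first two terms of $\omega$ have integral at least $-C\varepsilon$. A general interval is cut into minimizing pieces by the steps $t\mapsto t+\ell(\gamma'(t))$. Because $\ell$ is $1$-Lipschitz, there are at most $1+2\int_I\ell^{-1}$ pieces. This proves (12).

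Apply (12) to the components of $\{t\in[0,T]:\varphi(\gamma(t))>\lambda\}$ and integrate in $\lambda$:
$$\int_0^T\varphi(\gamma)\,\omega(\gamma')\,dt\ge-C\varepsilon\Big(\max\varphi+\int_0^T|(\varphi\circ\gamma)'|\,dt\Big).$$
Integrate against Liouville measure, divide by $T$, and let $T\to\infty$. Since $|dF\xi|-1\le h(\xi,\xi)/2$, we get
$$\int_\Omega\varphi\operatorname{tr}h\ge-C\varepsilon\int|\nabla\varphi|-C\int\varphi\,(\mathbf 1_{N\setminus\Omega}+\varepsilon\kappa).$$
Now $J_F\ge1+\frac12\operatorname{tr}h-C|h|^2$, so
$$\int_\Omega\varphi J_F\ge\int\varphi-C\varepsilon\int|\nabla\varphi|-C\int\varphi\,\big(\mathbf 1_{N\setminus\Omega}+|h|^2\mathbf 1_\Omega+\varepsilon\kappa\big).$$
The function in parentheses has integral at most $C\varepsilon r^{n-1}$ on balls of every radius $r\le1$ centered in $B_2(y_0)$. For its last term this is Proposition 1. The other two terms are negligible, and their boundedness handles $r<\varepsilon$. Lemma 2 now completes the proof of Proposition 2. ∎

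## 6. The Collapsed Part of a Shape

We will apply Proposition 2 near each point, at the scale where the shape stops looking collapsed. This section shows that this scale is rarely small. All constants depend only on $n$.

There is $\delta_n>0$ with the following property.

> $(*)$ Suppose $d(x,z)=s\le\delta_n$, and $u$ is an $\mathbb R^{n-1}$-valued $\delta_n$-splitting on $B_t(x)$ for all $t\in[s,s/\delta_n]$. If $|u(z)-u(x)|\le s/2$, then $V(x,s)\ge\delta_ns^n$.

Otherwise (F3) would produce a collapsed limit $\mathbb R^{n-1}\times Y$ in which $Y$ contains a nontrivial segment. This contradicts the dimension bound in (F2).

Take $\delta_n$ less than half the volume of the Euclidean unit ball, and define
$$w_0(x)=\max\{r\le1:V(x,r)\ge\delta_nr^n\},\qquad w(x)=\sup_z\big(w_0(z)-d(x,z)/10\big).$$
Then $0<w\le1$, the function $w$ is $\frac1{10}$-Lipschitz, and Bishop-Gromov gives
$$V(x,w(x))\ge c\,w(x)^n,\qquad\int_{B_{5r}(z)}w^{-1}\le Cr^{n-1}\ \text{ if }r\le w_0(z).\tag{13}$$

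**Proposition 3** *For every $x$ and every $r\le1$, we have $\int_{B_r(x)}w^{-1}\le C(n)\,r^{n-1}$.*

### 6.1. Flat balls

Call $B_R(x)$ *$\eta$-flat* if $R<\eta$ and $B_{R/\eta}(x)$ is within pointed Gromov-Hausdorff distance $\eta R$ of the ball of the same radius in $\mathbb R^{n-1}$.

**Lemma 3** *For each $\tau>0$ there is $\eta>0$ with the following property. If $B_R(x_0)\subset M$ is $\eta$-flat and $0\le\rho\le R$, then it is covered by finitely many balls $B_{5r_i}(x_i)$ with $x_i\in B_R(x_0)$, $\rho\le r_i\le R$, and*
$$\sum_ir_i^{n-1}\le CR^{n-1},\qquad\sum_{r_i>\max(w_0(x_i),\rho)}r_i^{n-1}\le\tau R^{n-1}.$$

*Proof.* Measure lengths in units of $R$ and write $B_t=B_t(x_0)$. If $w_0\ge1$ somewhere in $B_1$, one ball suffices, so assume otherwise. By (F3) there is a $\delta'$-splitting $u:B_{20/\delta_n}\to\mathbb R^{n-1}$ with $u(x_0)=0$, where $\delta'\to0$ as $\eta\to0$.

For $x\in B_1$, let $t(x)$ be the supremum of the $t\le10/\delta_n$ with $E(u,B_t(x))>\delta_n$, or $0$ if there are none. For small $\delta'$ we have $t(x)\le1$. Put $r(x)=\max(t(x),w_0(x),\rho)$. By $(*)$,
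$$|u(z)-u(x)|>d(x,z)/2\quad\text{if }z\in B_8\text{ and }d(x,z)>r(x).\tag{14}$$

Choose disjoint closed balls $\bar B_{r_i}(x_i)$, with $r_i=r(x_i)$, whose fivefold enlargements cover $B_1$. By (14), the Euclidean balls $U_i$ of radius $r_i/2$ about $u(x_i)$ are disjoint, and $B_8\cap u^{-1}(U_i)\subset\bar B_{r_i}(x_i)$. They lie in the ball $U$ of radius $3$ about the origin, which gives the first bound.

For the second, put $v_1=\operatorname{vol}B_1$. Each index in the second sum has $r_i=t(x_i)$, hence $E(u,B_{r_i}(x_i))\ge\delta_n$. These balls therefore have total volume at most $C\delta'v_1$.

Let $\chi$ be a cutoff equal to $1$ on $B_7$ and supported in $B_8$. Let $\zeta\in[0,1]$ be a smooth function of $G_u$, equal to $1$ where $|G_u-I|\le1/4$ and to $0$ where $|G_u-I|\ge1/2$. Put $\lambda=u_\#(\chi\zeta\operatorname{vol})$, so that $\lambda(U)\ge v_1/2$. For $\psi\in C_c^\infty(U)$, on the support of $\zeta$,
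$$(\partial_j\psi)\circ u=\sum_k(G_u^{-1})_{jk}\nabla u_k\cdot\nabla(\psi\circ u).$$
By (14), $\psi\circ u$ vanishes where $\nabla\chi\ne0$. Integration by parts therefore gives
$$\Big|\int\partial_j\psi\,d\lambda\Big|\le C\sup|\psi|\int_{B_8}|\operatorname{Hess}u|\le C\sqrt{\delta'}\,v_1\sup|\psi|.$$
By the Euclidean Poincaré inequality for functions of bounded variation, every Borel set $W\subset U$ satisfies $|W|\le C\lambda(W)/v_1+C\sqrt{\delta'}$. Take $W$ to be the union of the $U_i$ in the second sum. That sum is then at most $C\sqrt{\delta'}$. ∎

### 6.2. Finding flat balls

For a finite measure $\sigma$ of compact support, put
$$\alpha_\sigma(t)=\sup_{x,\ r\le t}r^{1-n}\sigma(\bar B_r(x)).$$
Call $\sigma$ a *Frostman measure* if $0<\alpha_\sigma(1)<\infty$. Such a measure vanishes on $\mathcal H^{n-1}$-null sets. Say that $\sigma$ *charges flat balls* if there is $c>0$ such that, for every $\eta>0$, some $\eta$-flat ball $B_R$ has $\sigma(B_R)\ge cR^{n-1}$.

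**Lemma 4** *Every Frostman measure on a collapsed limit $X$ charges flat balls.*

*Proof.* Along a collapsing sequence, $w_0\to0$ uniformly on bounded sets. Apply Lemma 3 with a fixed $\rho>0$. The number of balls stays bounded, so the covers pass to the limit. Letting $\rho\to0$, we find that for every $\tau>0$, all sufficiently flat balls in $X$ satisfy
$$\sigma(B_R)\le C\big(\alpha_\sigma(0+)+\tau\,\alpha_\sigma(5R)\big)R^{n-1}.\tag{15}$$

*A transfer principle.* Let $K$ be compact with $\sigma(K)>0$. A *blow-up along $K$* is a limit of $(X,d/r_k,x_k)$ with $x_k\in K$ and $r_k\to0$. It is again a collapsed limit. We claim that if the lemma holds on every blow-up along $K$, then $\sigma$ charges flat balls.

Replace $\sigma$ by $\sigma|_K$. Choose $t_k\to0$ and closed balls of radii $r_k\le t_k$ with mass at least $\frac12\alpha_\sigma(t_k)r_k^{n-1}$. Restrict $\sigma$ to these balls, divide it by $\alpha_\sigma(t_k)r_k^{n-1}$, and rescale by $1/r_k$. A subsequence converges to a Frostman measure on a blow-up along $K$, and this measure charges flat balls.

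Hence there is $c>0$ such that, for every $\eta$ and all large $k$, some $\eta$-flat ball of radius $R\le t_k/5$ in $X$ has $\sigma(B_R)\ge c\,\alpha_\sigma(t_k)R^{n-1}$. Comparing with (15) for small $\tau$ gives $\alpha_\sigma(0+)>0$. Since $\alpha_\sigma(t_k)\ge\alpha_\sigma(0+)$, the claim follows.

*Induction.* We prove the lemma for $X=\mathbb R^j\times Y$ by downward induction on $j$. If $j=n-1$, then $Y$ is a point by (F2), and Lebesgue's differentiation theorem applies.

Let $j\le n-2$. Then $\sigma$ vanishes on each slice $\mathbb R^j\times\{y\}$. Let $\mathfrak m$ be a limit of the volume measures of the approximating manifolds, normalized on a unit ball. By Bishop-Gromov, $\vartheta(x)=\lim_{r\to0}r^{-n}\mathfrak m(B_r(x))$ exists in $(0,\infty]$. We consider three cases. At least one of the last two occurs.

*Case 1: on a set of positive $\sigma$-measure, all tangent cones split off $\mathbb R^{j+1}$.* By Egorov's theorem, the rescaled spaces approach the class of such products uniformly on a compact set $K$ of positive measure. Every blow-up along $K$ splits off $\mathbb R^{j+1}$. The induction hypothesis and the transfer principle apply.

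*Case 2: $\vartheta=\infty$ on a set of positive $\sigma$-measure.* Fix $o\in X$ and an annulus $\{a<d(o,\cdot)<b\}$, with $a>0$, that contains a part of this set of positive measure.

In the approximating manifolds, push the normalized area of the sphere of radius $a$ about $o$ forward to the cut points of the radial geodesics. This gives measures $\omega_i$ of bounded mass. Consider a ball $B_r(x)$ in the annulus. By polar comparison, its points whose radial geodesic stops minimizing within a further length $t$ have normalized volume at most $C(a,b)\,t\,\omega_i(\bar B_{r+t}(x))$.

Let $\omega$ be a subsequential limit of the $\omega_i$. By Vitali's lemma, $\omega(B_s(x))=O(s^{n-1})$ as $s\to0$ for $\mathcal H^{n-1}$-almost every $x$. Suppose also that $\vartheta(x)=\infty$. Then, for each fixed $\Lambda$ and all small $r$,
$$\mathfrak m(B_r(x))>C(a,b)\,\Lambda r\,\omega\big(B_{(\Lambda+2)r}(x)\big).$$
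So a minimizing geodesic from $o$ meets $\bar B_r(x)$ and continues for a length $\Lambda r$. Every tangent cone at $x$ therefore contains a line. If $x$ is not in the slice of $o$, this line is not parallel to $\mathbb R^j$. By the splitting theorem, we are in Case 1.

*Case 3: $\vartheta<\infty$ on a set of positive $\sigma$-measure.* Choose a compact set $K$ of positive measure on which $r^{-n}\mathfrak m(B_r(x))/\vartheta(x)\to1$ uniformly. Any blow-up $(X',o)$ along $K$ splits off $\mathbb R^j$, and its limit measure gives mass $r^n$ to $B_r(o)$ for every $r$.

Fix $r<R$. In the approximating manifolds, let $W$ be the set of points of $B_r(o)$ whose radial geodesic minimizes up to length $R$. Polar comparison gives
$$\operatorname{vol}(B_{2R}\setminus B_R)\le(1+o(1))\,\frac{(2R)^n-R^n}{r^n}\operatorname{vol}W.$$
Thus $W$ fills $B_r(o)$ asymptotically. It follows that every point of $X'$ other than $o$ is interior to a ray from $o$. Off the slice of $o$, all tangent cones then split off $\mathbb R^{j+1}$. Every Frostman measure on $X'$ falls under Case 1, and the transfer principle applies. ∎

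### 6.3. Proof of Proposition 3

For each manifold, $A=\sup_{x,\,r\le1}r^{1-n}\int_{B_r(x)}w^{-1}$ is finite. Suppose that $A_i\to\infty$ along a sequence of manifolds. Choose balls of radii $R_i$ that attain at least $A_i/2$. Restrict the measure $(A_iR_i^{n-1}w)^{-1}\operatorname{vol}$ to these balls and rescale by $1/R_i$. A subsequence converges to a Frostman measure $\sigma$ on a limit space $X$.

Suppose $X$ is noncollapsed. By volume convergence and (13), $\sigma$ vanishes near every point with tangent cone $\mathbb R^n$. It is thus carried by a set of dimension at most $n-2$, which is impossible.

Suppose $X$ is collapsed. By Lemma 4 there is $c>0$ such that, for every $\eta$ and all large $i$, some $\eta$-flat ball in the $i$-th manifold has $\int_{B_R}w^{-1}\ge cA_iR^{n-1}$. Cover it by Lemma 3 with $\rho=0$. Use (13) on the covering balls whose parameter $r$ is at most $w_0$ at the center, and the definition of $A_i$ on the others. This gives $cA_i\le C+C\tau A_i$, which fails for small $\tau$ and large $i$. ∎

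## 7. The Upper Bound

We now prove Theorem 1. Constants depend on $n$ and $D$. Since $\mathsf V\le C$, we may assume that $\bar\varepsilon=\varepsilon/\mathsf V$ is small, because otherwise any coupling will do. For a closed set $A\subset N$, let $A^t$ be the set of points of $M$ within distance $t$ of $A$.

### 7.1. Patching the local matchings

Since $w$ is $\frac1{10}$-Lipschitz, $N$ has a finite partition of unity $\chi_i$ supported in balls $B_{w_i}(y_i)$ of bounded overlap, where $w_i=w(y_i)$ and $|\nabla\chi_i|\le C/w_i$. Put $\chi_i'=(\chi_i-C_1\varepsilon/w_i)_+$ with $C_1$ large.

If $\chi_i'\not\equiv0$, then $\varepsilon/w_i$ is small. By (13), Proposition 2 applies after rescaling by $1/w_i$, and gives a map $F_i:\Omega_i\to M$.

Given $x\in M$, fix $y\in N$ within $\varepsilon$ of $x$. Whenever $F_i^{-1}x$ exists, it is within $C\varepsilon$ of $y$, so $\chi_i'(F_i^{-1}x)\le\chi_i(y)$. Hence $\sum_i\chi_i'(F_i^{-1}x)\le1$. Also,
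$$\sum_i\chi_i'\ge1-C\varepsilon/w,\qquad\sum_i|\nabla\chi_i'|\le C/w.$$
Let $\varphi:N\to[0,1]$ be Lipschitz. Apply Proposition 2 to each $\varphi\chi_i'$, sum, and use the area formula:
$$\operatorname{vol}(\operatorname{supp}\varphi)^{C\varepsilon}\ge\int_N\varphi-C\varepsilon\int_N\Big(|\nabla\varphi|+\frac\varphi w\Big).\tag{16}$$

Take $\varphi=1$, use Proposition 3, and exchange $M$ and $N$. This gives $|\operatorname{vol}M-\operatorname{vol}N|\le C\varepsilon$, so both volumes equal $(1+O(\bar\varepsilon))\mathsf V$.

By Bishop-Gromov, $r^{n-1}\le CV(y,r)/(\mathsf Vr)$ for $r\le1$. Proposition 3 thus allows us to apply Lemma 2 to $e=1/w$ with $K=C/\mathsf V$. Inequality (16) becomes
$$\mu_M\big((\operatorname{supp}\varphi)^{C\varepsilon}\big)\ge\int\varphi\,d\mu_N-C\bar\varepsilon\int(|\nabla\varphi|+\varphi)\,d\mu_N.\tag{17}$$

### 7.2. The coupling

Let $A\subset N$ be closed and nonempty, with $\mu_N(A)\le3/4$. Put $s=K\bar\varepsilon\le1$, with $K$ to be chosen. Let $A_s$ be the open $s$-neighborhood of $A$ in $N$, and put $b=\mu_N(A_s\setminus A)$. Then
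$$\mu_N(A_{2s}\setminus A_s)\le Cb,\qquad s\,\mu_N(A)\le Cb.$$
For the first bound, each point of $A_{2s}\setminus A_s$ is within $2s$ of the center of an $s/2$-ball contained in $A_s\setminus A$, so doubling applies. The second is trivial if $b\ge1/8$. Otherwise it follows from the $L^1$ Poincaré inequality on $N$, applied to $(1-d(\cdot,A)/s)_+$.

In (17), take $\varphi$ equal to $1$ on $A_s$ and $0$ outside $A_{2s}$, with $|\nabla\varphi|\le1/s$. With $t=2s+C\varepsilon$ and $K$ large,
$$\mu_M(A^t)\ge\mu_N(A)+b-Cb/K\ge\mu_N(A).$$
The same holds with $M$ and $N$ exchanged.

It follows that closed sets $A\subset N$ and $B\subset M$ at distance greater than $t$ satisfy $\mu_N(A)+\mu_M(B)\le1$. We have just shown this when one of the two measures is at most $3/4$. If both were larger, shrinking $A$ to measure $3/4$ would give a contradiction.

By Strassen's theorem [Str65], this condition is equivalent to the existence of a coupling supported in $\{d\le t\}$. Since $t\le C\varepsilon/\mathsf V$, this is the first assertion of Theorem 1. On the support of this coupling, $|d_M(x,x')-d_N(y,y')|\le2t$. Letting $\varepsilon$ decrease to $d_{GH}(M,N)$ gives the second. ∎

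## 8. Lower Bounds and Examples

### 8.1. Finite exponents

*Proof of Corollary 1.* The upper bounds follow from the coupling in Theorem 1. The lower bound is elementary, and we may assume $p<\infty$ and $r=d_{GH}(M,N)/3>0$.

In both manifolds, $r$-balls have normalized volume at least $cr^n$, and $Cr^{-n}$ of them cover. So, for any coupling $\pi$, the pairs $(x,y)$ with $\pi(B_r(x)\times B_r(y))\ge c'r^{2n}$ form a correspondence. Its distortion is at least $6r$. Hence two of its pairs satisfy $|d_M(x,x')-d_N(y,y')|>5r$.

This difference then exceeds $r$ on a set of $\pi\otimes\pi$-measure at least $c'^2r^{4n}$. Therefore $\mathbf D_p\ge\frac r2(c'^2r^{4n})^{1/p}$. ∎

**Remark 1** If $\mathsf V\ge v$ and $p\ge\log(1/d_{GH})$, then $\mathbf D_p$ and $d_{GH}$ agree up to a factor depending only on $n$, $D$ and $v$. Moreover, for every $p$, each lower bound for $\mathbf D_p$ becomes a lower bound for $d_{GH}$ after multiplication by $c\mathsf V$. This applies to the three bounds of [Mem07, §6], which use eccentricities and global and local distributions of distances.

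### 8.2. Optimality

**Proposition 4** *For all sufficiently small $v,s>0$, there are $n$-tori $M,N$ with $\mathrm{Ric}\ge-(n-1)$, diameter at most $n$ and volume $v$, such that $d_{GH}(M,N)\le sv$ and $\mathbf D_\infty(M,N)\ge c(n)\,s$.*

*Proof.* On $(\mathbb R/\mathbb Z)^n$, with coordinates $(t,\theta,z)$, consider
$$g_s=dt^2+v^2(1+s\cos2\pi t)^2d\theta^2+|dz|^2.$$
Let $M$ carry $g_0$ and $N$ carry $g_s$. The curvature, diameter and volume are as stated. In either metric, a shortest path has $\theta$-variation at most $1/2$. The two distance functions thus differ by at most $sv$, which bounds $d_{GH}$.

Let $r=1/8$ and let $y$ have $t=0$. The ball $B_r^N(y)$ contains $B^M_{r-sv}(y)$, on which $d\mu_N/d\mu_M\ge1+s/2$. On the other hand, $M$ is homogeneous, so the definition of $\mathbf D_\infty$ gives $\mu_N(B^N_r(y))\le\mu_M(\bar B^M_{r+2\mathbf D_\infty}(y))$. Bishop-Gromov on the flat torus $M$ now yields
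$$1+\frac s2\le\Big(\frac{r+2\mathbf D_\infty}{r-sv}\Big)^n.$$
For small $v$ this forces $\mathbf D_\infty\ge cs$. ∎

## 9. Conclusions

For closed manifolds of a fixed dimension, with Ricci curvature bounded below and bounded diameter, passing from correspondences to couplings of the volume measures costs at most a factor $C/\mathrm{vol}$. Proposition 4 shows that this factor cannot be improved. Once the volume is bounded below, $\mathbf D_\infty$ measures the same dissimilarity as $d_{GH}$ up to a constant.

The constant comes partly from compactness arguments and is not explicit. The proof uses the geodesic flow of a smooth closed manifold, and we make no claim for shapes with boundary or for general spaces with synthetic curvature bounds.
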